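# An elementary convergence proof for the Krasnoselskii-type algorithm for strongly monotone Lipschitz maps in $L_p$, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E=L_p$, $1<p\le 2$, and let $A:E\to E^*$ be strongly monotone and Lipschitz. Chidume, Bello and Usman proved that $A$ has a unique zero and that the sequence $x_{n+1}=J^{-1}(Jx_n-\lambda Ax_n)$ converges strongly to it for small $\lambda>0$. Here existence and convergence are both obtained from one elementary inequality, applied twice. The proof uses no surjectivity theorem for monotone operators, and it allows an interval of step sizes more than four times as long. A two-dimensional example shows that the theorem does not extend to $p>2$.

**Keywords:** Strongly monotone, Lipschitz, Duality map, Krasnoselskii-type sequence

## Background

Let $E$ be a real Banach space with dual $E^*$. A map $A:E\to E^*$ is *strongly monotone* with constant $k>0$ if
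$$\langle x-y,Ax-Ay\rangle\ge k\|x-y\|^2\quad\forall\,x,y\in E,\tag{1.1}$$
and *Lipschitz* with constant $L>0$ if
$$\|Ax-Ay\|\le L\|x-y\|\quad\forall\,x,y\in E.\tag{1.2}$$

In a Hilbert space, the equation $Ax=0$ for such a map is solved by an argument going back to Zarantonello (1960). Expanding a square shows that $I-\lambda A$ is a contraction for $0<\lambda<2k/L^2$. This yields both a zero and an algorithm for finding it.

In other spaces $x$ and $Ax$ cannot be added, and the normalized duality map $J$ is used to pass between $E$ and $E^*$. The following is the main theorem of Chidume, Bello and Usman.

**Theorem 1.1** (Chidume et al. 2015, Theorem 4.1) *Suppose that $E=L_p$, $1<p\le2$, that $A:E\to E^*$ satisfies (1.1) and (1.2), and that $L_1$ is a Lipschitz constant of $J^{-1}$. Let*
$$0<\lambda<\delta:=\frac{k}{2(L_1+1)(L+1)^2}.$$
*Then $A$ has a unique zero, and for every $x_0\in E$ this zero is the strong limit of*
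$$x_{n+1}=J^{-1}(Jx_n-\lambda Ax_n),\quad n\ge0.\tag{1.3}$$

The original proof, which is the simplest earlier one known to me, quotes three results:

1. the surjectivity theorem for monotone operators of Browder (1963) and Minty (1963), which supplies the zero;
2. a lemma of Alber (1996) on an auxiliary functional $V$ on $E\times E^*$;
3. a uniform convexity inequality in $L_p$, which makes $J^{-1}$ Lipschitz.

The first is much the deepest. Its usual proof combines Brouwer's fixed point theorem, finite-dimensional approximation, weak compactness and Minty's device for passing to the limit.

There is another route to the zero. Borchard and Wachsmuth (2025, Theorem 2.6) showed that a Banach space carrying a strongly monotone Lipschitz map is isomorphic to a Hilbert space, so Zarantonello's argument applies after renorming. Their proof uses the theorems of Rademacher and Kwapień, and since renorming changes $J$, the convergence of (1.3) would still have to be proved. Their result also shows that, for $p\ne2$, the hypotheses of Theorem 1.1 can be met only when $L_p$ is finite-dimensional. This fact is not used below.

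In this paper, Theorem 1.1 is proved from calculus, Hölder's inequality and completeness. The idea is to study (1.3) together with the recursion
$$y_{n+1}=y_n-\lambda J^{-1}Ay_n,\quad n\ge 0.\tag{1.4}$$
A single estimate for $\|u+v\|^2$ in $E^*$ handles both. Applied to $Ay_{n+1}$, it produces the zero. Applied to $Jx_{n+1}$, it shows that (1.3) converges.

The ingredients have earlier sources. Lemmas 2.1 and 2.2 are standard, as are the calculus arguments for them; for such inequalities see Bynum (1976) and Xu (1991). Recursion (1.4) is a steepest descent method of the kind treated by Vainberg (1973). For gradient maps, Maddison et al. (2021) measure the progress of similar methods by a function of the residual $Ay_n$. The convergence step below is a shortened form of the telescoping argument of Chidume et al. (2015), and its quantity $a_n$ is Alber's functional $\phi(x^*,x_n)$ minus a constant. The contribution here is the observation that the estimate needed for convergence also proves existence, so that the Browder–Minty theorem can be dropped.

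## Preliminaries

Throughout, $E=L_p(\mu)\neq\{0\}$ is the real space over an arbitrary measure space, $1<p<\infty$, and $q=p/(p-1)$. Thus $E^*=L_q(\mu)$, with pairing $\langle x,u\rangle=\int xu\,d\mu$. The normalized duality map and its inverse are
$$Jx=\|x\|^{2-p}|x|^{p-1}\operatorname{sgn}x,\qquad J^{-1}u=\|u\|^{2-q}|u|^{q-1}\operatorname{sgn}u,$$
with value $0$ at $0$. Both maps preserve norms and commute with multiplication by real scalars. For $u,v\in E^*$, differentiation under the integral sign gives
$$\frac{d}{dt}\|u+tv\|^2=2\langle J^{-1}(u+tv),v\rangle.\tag{2.1}$$
(If $u+tv=0$, both sides vanish.)

**Lemma 2.1** *If $L_1$ is a Lipschitz constant of $J^{-1}$, then*
$$\|u+v\|^2\le\|u\|^2+2\langle J^{-1}u,v\rangle+L_1\|v\|^2\quad\forall\,u,v\in E^*.\tag{2.2}$$

*Proof* For $t\ge0$, the right side of (2.1) is at most $2\langle J^{-1}u,v\rangle+2tL_1\|v\|^2$. Integrate over $[0,1]$. $\square$

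The next lemma serves only to show that the constant $L_1$ in the statement of Theorem 1.1 exists. It gives the same value as the inequality quoted by Chidume et al.

**Lemma 2.2** *If $1<p\le2$, then $\|J^{-1}(u+v)-J^{-1}u\|\le(q-1)\|v\|$ for all $u,v\in E^*$.*

*Proof* If $q=2$, or if $u$ and $v$ are linearly dependent, the left side equals $\|v\|$. Otherwise fix $f\in E^*$ and $t\in[0,1]$, and put
$$e=\frac{u+tv}{\|u+tv\|},\qquad [g,h]=\int|e|^{q-2}gh\,d\mu,\qquad w=v-[v,e]e.$$
The form $[\cdot,\cdot]$ is positive semidefinite, and $[g,g]\le\|g\|^2$ by Hölder's inequality. Since $[e,e]=1$, we also have $[w,w]=[v,v]-[v,e]^2\le\|v\|^2$. The product rule and the Cauchy–Schwarz inequality give
$$\frac{d}{dt}\langle J^{-1}(u+tv),f\rangle=(q-1)[v,f]-(q-2)[v,e][e,f]=[v,f]+(q-2)[w,f]\le(q-1)\|v\|\|f\|.$$
Differentiation under the integral sign is justified because the differentiated integrands are dominated by a multiple of $(|u|+|v|+|f|)^q$. Integrate over $[0,1]$ and take the supremum over $\|f\|\le1$. $\square$

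## Main results

### Convergence in $L_p$ spaces, $1<p\le2$

Since $4\delta<2k/(L_1L^2)$, the following theorem contains Theorem 1.1.

**Theorem 3.1** *Let $E=L_p$, $1<p\le2$, and let $A:E\to E^*$ satisfy (1.1) and (1.2). Let $L_1$ be any Lipschitz constant of $J^{-1}$, for instance $L_1=1/(p-1)$, and let*
$$0<\lambda<\frac{2k}{L_1L^2}.$$
*Then $A$ has exactly one zero $x^*$, and for every $x_0\in E$ the sequence (1.3) converges strongly to $x^*$.*

*Proof* Put $c=2\lambda k-\lambda^2L_1L^2>0$. By (1.1) and (1.2),
$$-2\lambda\langle x-y,Ax-Ay\rangle+\lambda^2L_1\|Ax-Ay\|^2\le-c\|x-y\|^2\quad\forall\,x,y\in E.\tag{3.1}$$

*Existence and uniqueness.* Let $y\in E$ and $z=y-\lambda J^{-1}Ay$. Apply (2.2) with $u=Ay$ and $v=Az-Ay$, noting that $J^{-1}u=-(z-y)/\lambda$. Then (3.1) gives
$$\|Az\|^2-\|Ay\|^2\le-\frac2\lambda\langle z-y,Az-Ay\rangle+L_1\|Az-Ay\|^2\le-\frac{c}{\lambda^2}\|z-y\|^2=-c\|Ay\|^2.$$
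Summing along (1.4), from any $y_0$, we get $c\sum_n\|Ay_n\|^2\le\|Ay_0\|^2$. Hence $Ay_n\to0$. By (1.1),
$$k\|x-y\|\le\|Ax-Ay\|\quad\forall\,x,y\in E,$$
so $\{y_n\}$ is a Cauchy sequence and $A$ has at most one zero. By continuity, the limit $x^*$ of $\{y_n\}$ is a zero.

*Convergence.* Put $a_n=\|Jx_n\|^2-2\langle x^*,Jx_n\rangle$, so that $a_n\ge-\|x^*\|^2$. Apply (2.2) with $u=Jx_n$ and $v=-\lambda Ax_n$, noting that $u+v=Jx_{n+1}$. Since $Ax^*=0$, (3.1) gives
$$a_{n+1}-a_n\le-2\lambda\langle x_n-x^*,Ax_n\rangle+\lambda^2L_1\|Ax_n\|^2\le-c\|x_n-x^*\|^2.$$
Summing, we get $c\sum_n\|x_n-x^*\|^2\le a_0+\|x^*\|^2$. Hence $x_n\to x^*$. $\square$

**Remark 1** The factor $2$ in the bound on $\lambda$ cannot be increased in general. For $p=2$ and $A=kI$, take $L=k$ and $L_1=1$. The endpoint $\lambda=2/k$ then gives $x_{n+1}=-x_n$.

### Convergence in $L_p$ spaces, $2\le p<\infty$

For $p\ge2$, Chidume et al. (2015, Theorem 5.1) state a companion result under a different monotonicity condition. Its hypotheses force $p=2$, so it also follows from Theorem 3.1, even without their assumption that a zero exists. As in their paper, let $m_p$ be a constant such that $\|J^{-1}u-J^{-1}v\|\le m_p\|u-v\|^{1/(p-1)}$ on a ball of $E^*$.

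**Corollary 3.2** *Let $E=L_p$, $2\le p<\infty$. Suppose that $A:E\to E^*$ satisfies (1.2) and, for some $k>0$,*
$$\langle x-y,Ax-Ay\rangle\ge k\|x-y\|^{q}\quad\forall\,x,y\in E.$$
*Then $p=2$ and $A$ has a unique zero. If $0<\lambda<\delta_p:=\big(k/(2m_pL^q)\big)^{p-1}$, then (1.3) converges strongly to that zero for every $x_0\in E$.*

*Proof* Taking $\|x-y\|=t$ gives $kt^q\le Lt^2$ for all $t>0$. Letting $t\to0$ shows that $q\ge2$, so $p=2$. Then $J^{-1}$ is the identity, so $m_2\ge1$ and $\delta_2<2k/L^2$. Apply Theorem 3.1 with $L_1=1$. $\square$

## On the open question

Chidume et al. (2015) close by asking whether (1.3), with $\lambda\in(0,1)$, converges for strongly monotone Lipschitz maps when $p\ge2$. Theorem 3.1 covers $p=2$ with $\lambda<2k/L^2$. For $p>2$, convergence from an arbitrary starting point already fails in the $L_p$ space of two points.

**Example 4.1** Let $p>2$, $E=(\mathbb R^2,\|\cdot\|_p)$ and $A(s,t)=(s-1,t)$. Since $\|h\|_2\ge\|h\|_p$ and $\|h\|_q\le2\|h\|_p$, conditions (1.1) and (1.2) hold with $k=1$ and $L=2$.

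Write $\rho=(1+t^p)^{1/p}$ for $t>0$. As $t$ runs over $(0,\infty)$, the quantity $2(t/\rho)^{p-2}$ increases continuously from $0$ to $2$. Given $\lambda\in(0,1)$, choose $t$ so that it equals $\lambda$. Then $J(1,\pm t)=(\rho^{2-p},\pm\lambda t/2)$, and therefore
$$J(1,\pm t)-\lambda A(1,\pm t)=J(1,\mp t).$$
Starting from $x_0=(1,t)$, the sequence (1.3) is $x_n=(1,(-1)^nt)$, which does not converge.

**Remark 2** The abstract of Djitte et al. (2020) announces an affirmative answer under suitable conditions on $\lambda$; I have not seen those conditions. In Example 4.1, $x_0\to(1,0)$ as $\lambda\to0$. Hence, in that space, no condition of the form $0<\lambda<\lambda_0$ can suffice if $\lambda_0>0$ depends only on $p$, $A$ and an upper bound for $\|x_0\|$.
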